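\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\true}{\textnormal{\textsc{true}}}
\newcommand{\false}{\textnormal{\textsc{false}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\peval}{peval}
\DeclareMathOperator{\pevalp}{pevalp}
\DeclareMathOperator{\flop}{flop}
\DeclareMathOperator{\nul}{null}

\title{A Short Correctness Proof for the Fair-SAT Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown's translation algorithm turns a positive prenex formula over the
reals, with divisions, into a polynomial formula that is meant to be true
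exactly when the input is \emph{fair-satisfiable}.  We give a short,
self-contained proof of its correctness.  We derive a direct rule for the
universal quantifier, and with it the theorem reduces to comparing one atom
with its translation at one point.  The algorithm as printed in the arXiv
version can fail in one degenerate case: a closed formula that begins with
$\forall$ and has an atom that is defined nowhere.  We prove it correct on
all other positive prenex inputs, and on all of them after a one-line change.
\end{abstract}

\section{Introduction}
\label{section:intro}
This paper is about why a certain way of removing division from formulas over
the reals is correct.  Solvers for real algebra work with polynomials, so an
input with divisions must be rewritten, and the rewriting has to settle what
happens where a denominator vanishes.  Brown~\cite{Brown} settles it with a
semantics, called \emph{fair-SAT}, and an algorithm, called translate.  His
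main theorem \cite[Theorem~11]{Brown} says that, for any values of the free
variables, a positive prenex formula is fair-SAT if and only if its
translation is true.\footnote{All numbering, and all remarks on what is
printed in \cite{Brown}, refer to the arXiv version of December 2024.  We have
not compared it with the journal version.}

We prove this theorem directly from the definitions, by showing that the
semantics and the algorithm follow the same rule:
\begin{quote}
Where an atom is undefined, find the variable whose value made division by
zero unavoidable.  The atom counts as true if that variable is universally
quantified, and as false otherwise.
\end{quote}
Free variables, quantifier alternations, nested divisions and simplified
guards are all covered, and no result of \cite{Brown} is used.  One correction
is needed.  If the input is closed, begins with $\forall$, and has an atom
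that is defined nowhere, the printed algorithm can give the wrong answer.  We
change one line, which repairs these inputs and gives equivalent output on all
others.

The rest of this section reviews earlier work and compares the two proofs.
Sections~\ref{section:fairsat} and~\ref{section:algorithm} recall the
semantics and the algorithm.  The whole proof is in
Sections~\ref{section:property} and~\ref{section:correctness}.
Section~\ref{section:general}, on which the main theorem does not depend,
treats the conversion of other formulas to positive prenex form.

\subsection{Division in real algebra --- existing work}
Leaving division by zero uninterpreted, as SMT-LIB does, makes quantified real
arithmetic undecidable \cite{Brown,Jovanovic}.  The alternative usual in
computer algebra is to clear denominators and add guards saying that they are
non-zero.  Uncu, Davenport and England~\cite{UDE} discuss this for existential
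problems.  Davenport, England, McCallum and Uncu~\cite{DEMU} point out that
such guards are not enough under universal quantifiers, and propose a
different treatment.  Fair-SAT, the algorithm studied here, and the connection
between unavoidable division by zero and nullification of polynomials are all
due to Brown.  His is the only proof of the theorem that we know of.

\subsection{What can be dropped from the existing proof}
The proof in \cite{Brown} is an induction in which each step runs the
algorithm again, on a partially evaluated formula or on a dual formula.  It
therefore needs three auxiliary results:
\begin{enumerate}[noitemsep]
\item Translation commutes with partial evaluation (shown within the proof of
  Theorem~11).
\item Translation turns duals into negations (Lemma~3, by induction on the
  guards).
\item The propositional variables created by partial evaluation, which the
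  algorithm does not accept, can be replaced by constants underneath
  quantifiers (Theorem~3, by induction on the quantifier blocks, with four
  sub-cases).
\end{enumerate}
We translate only the original formula, and need none of the three.  Their
place is taken by Lemma~\ref{lemma:forall}, a rule for $\forall$ that follows
in a few lines from the fact that dualizing twice changes nothing.  On the
algebraic side, one observation about a single round of the clearing loop
replaces the three invariants and the separate induction over nested divisions
in \cite[Theorem~10]{Brown}.

Several of our steps have relatives in \cite{Brown}.
Lemma~\ref{lemma:forall}(a) is a case of Theorem~2 there, and our duality
$(*)$ corresponds to Corollary~2 and Theorem~9.  Unfolding fair-SAT into a
string of real quantifiers appears in Theorem~6, where it serves to justify
logical rewritings.  What we add is the rule for $\forall$, and the pointwise
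comparison with the algorithm that it allows.

\section{What does fair-SAT mean?}
\label{section:fairsat}
This section restates the parts of \cite[Definitions~2--8]{Brown} that apply
to positive prenex formulas.

\subsection{Partial evaluation}
Terms are built from real constants and variables with $+$, $-$, $\cdot$ and
$\dv(\cdot,\cdot)$.  A term is \emph{undefined} at a point if evaluating it
from the inside out meets a zero divisor.  For instance, $0\cdot\dv(1,y)$ is
undefined at $y=0$.  An \emph{atom} is an expression $f\ \sigma\ g$, where
$f,g$ are terms and $\sigma\in\{=,\neq,<,\leq,>,\geq\}$.  It is defined where
both $f$ and $g$ are.

\begin{definition}
Let $\gamma$ assign real values to some of the variables.  A term is
\emph{illegal at $\gamma$} if it is undefined at every point extending
$\gamma$.  An atom is illegal at $\gamma$ if one of its two sides is.
\end{definition}

\begin{definition}
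The formula $\peval(K,x,\alpha)$ is obtained from $K$ by treating each
occurrence of an atom as follows.  If the atom is illegal at $x=\alpha$, it
becomes a fresh propositional variable $U_r$.  Otherwise $\alpha$ is
substituted for $x$ and, if no variables are left, the atom becomes its truth
value.  For tuples, $\pevalp(K,X,\gamma)$ applies $\peval$ to one variable
after another.
\end{definition}

Brown's $\peval$ also carries out arithmetic on constants, which affects
neither the domain nor the values of a term.

\subsection{Fair-SAT}
A \emph{positive prenex} formula is a string of quantifiers followed by a
matrix built with $\wedge$ and $\vee$ from atoms, $\true$ and $\false$.  If we
also allow propositional literals of the two forms $U_r$ and $\neg V_r$, we
call the formula \emph{plain}.  On plain formulas, Brown's operation $\flop$
makes the exchanges
\[
\forall\leftrightarrow\exists,\qquad
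\wedge\leftrightarrow\vee,\qquad
\true\leftrightarrow\false,\qquad
\sigma\leftrightarrow\overline{\sigma},\qquad
U_r\leftrightarrow\neg V_r,
\]
where $\overline{\sigma}$ is the relation complementary to $\sigma$.  In
particular $\flop(\flop(K))=K$.  Both $\flop$ and $\peval$ take plain formulas
to plain formulas.  So, starting from a positive prenex formula, the literals
$\neg U_r$ and $V_r$ never arise, and only the following three of Brown's
rules are ever used.

\begin{definition}[fair-SAT, for closed plain formulas]
\leavevmode
\begin{enumerate}[label=\textup{(F\arabic*)},noitemsep]
\item A propositional formula $K$ (one without atoms or quantifiers) is
  fair-SAT iff for all values of its $U$-variables there are values of its
  $V$-variables that make it true.
\item $\exists x[G]$ is fair-SAT iff $\peval(G,x,\alpha)$ is fair-SAT for some
  $\alpha\in\R$.
\item $\forall x[G]$ is fair-SAT iff its flop, $\exists x[\flop(G)]$, is not
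  fair-SAT.
\end{enumerate}
\end{definition}

\section{Translating formulas with divisions}
\label{section:algorithm}
Fix a positive prenex formula
\[
F = Q_1X_1\cdots Q_kX_k\,[M],
\]
where $X_1,\ldots,X_k$ are non-empty blocks of variables, and let $X_0$ be the
tuple of free variables.  (If $F$ has no variables at all, put a dummy
variable in $X_0$, so that its atoms get evaluated.)  We write points as
$\gamma=(\gamma_0,\ldots,\gamma_k)$, where $\gamma_i$ gives values to $X_i$,
and put $\gamma_{\leq i}=(\gamma_0,\ldots,\gamma_i)$.  The block $X_0$ is also
given a quantifier type:
\begin{equation}
\label{eq:q0}
Q_0=\exists\ \text{ if $X_0$ is non-empty},\qquad
Q_0=Q_1\ \text{ if $X_0$ is empty}.
\end{equation}

\subsection{The algorithm}
A polynomial is \emph{nullified} at a partial assignment if substituting the
assignment gives the zero polynomial or, equivalently, if it vanishes at every
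point extending the assignment.  Let $\nul_i(p)$ be the conjunction of the
equations $c=0$, where $c$ ranges over the coefficients of $p$ as a polynomial
in $X_{i+1},\ldots,X_k$.  It holds at $\gamma$ exactly when $p$ is nullified
at $\gamma_{\leq i}$.  The \emph{level} of $p$ is the largest $i$ such that
$p$ involves a variable of $X_i$, and is $0$ if $p$ is constant.

\begin{algorithm}[ht]
\caption{translate$(F,A)$}
\label{algorithm:translate}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a positive prenex formula $F$ and an atom $A$ of $F$}
\Output{a quantifier-free formula $H_0$ without divisions}
let $A^*$ be $A$ with every $\dv(q,p)$ written as $q\cdot\dv(1,p)$, and let
$D=\emptyset$\;
\While{$A^*$ contains a division}{
  pick a most deeply nested one, $T=\dv(q,p)$, and add the polynomial $p$ to
  $D$\;
  \eIf{$T$ lies inside another division}{
    write the nearest one as $\dv(d,\,u+vT^j)$ and change it to
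    $\dv(p^jd,\,up^j+vq^j)$\;
  }{
    write $A^*$ as $u+vT^j\ \sigma\ w$ and change it to
    $up^{e}+vq^jp^{e-j}\ \sigma\ wp^{e}$, where $e=j+1$ if $j$ is odd and
    $\sigma\in\{<,\leq,>,\geq\}$, and $e=j$ otherwise\;
  }
}
\For{$i=0,\ldots,k$}{
  let $W_i$ be the disjunction of $\nul_i(p)$ over all $p\in D$ of level at
  least $i$\;
  let $G_i$ be $W_i$, or any simplification that agrees with $W_i$ wherever
  $G_0,\ldots,G_{i-1}$ are all false\;
}
let $H_{k+1}=A^*$\;
\For{$i=k,\ldots,0$}{
  let $H_i=G_i\vee H_{i+1}$ if $Q_i=\forall$, and
  $H_i=\neg G_i\wedge H_{i+1}$ if $Q_i=\exists$\;
}
\Return $H_0$\;
\end{algorithm}

The formula translate$(F)$ is obtained from $F$ by replacing each atom $A$
that contains a division with translate$(F,A)$, computed by
Algorithm~\ref{algorithm:translate}.  Apart from~\eqref{eq:q0}, these are
Algorithms~2 and~3 of \cite{Brown}.  We have merged the two clearing loops and
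numbered the guards from $0$ instead of $1$.

Here ``write as'' means rearrange by the ring laws, moving summands across
$\sigma$ if needed, without discarding any division.  One way is to keep both
sides and every denominator as a sum of products of polynomials and divisions,
and to take for $vT^j$ the summand containing the chosen occurrence of $T$.
Each round then lowers the number of divisions, so the loop ends.  The proofs
below apply to the output however these choices are made.

\begin{example}
\label{ex:main}
Let $F$ be $\forall a,b\,\exists x[b^2+4a<0\vee x=\dv(1,ax+b)]$, from
\cite[Example~10]{Brown}.  For its second atom, $D=\{ax+b\}$, and the guards
$G_0,G_1,G_2$ are $\false$, $a=0\wedge b=0$, and $ax+b=0$.  So $H_0$ is
equivalent to
\[
(a=0\wedge b=0)\ \vee\ \bigl(ax+b\neq0\ \wedge\ x(ax+b)=1\bigr).
\]
\end{example}

\subsection{Where the printed algorithm fails}
\label{section:fails}
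The algorithm in \cite{Brown} always sets $H_0=\neg G_0\wedge H_1$, which
amounts to taking $Q_0=\exists$ for every input.  Consider
\[
\forall x[\dv(1,x-x)>0].
\]
This formula is fair-SAT by (F3), because the matrix of its flop evaluates to
$U_1$ for every value of $x$.  But $G_0$ is true and $A^*$ is $0>0$, so the
printed algorithm returns a false formula.  This is the reason for the second
clause of~\eqref{eq:q0}.  Corollary~\ref{corollary:printed} shows that the
clause matters only for atoms that are defined nowhere.

\section{Proving a rule for the universal quantifier}
\label{section:property}
Let $\peval_\exists$ be $\peval$.  Let $\peval_\forall$ be the same operation,
except that an illegal atom becomes a fresh literal $\neg V_r$ instead of
$U_r$.  Since illegality does not depend on the relation symbol,
\begin{equation}
\label{eq:conjugate}
\peval_\forall(G,x,\alpha)=\flop\bigl(\peval(\flop(G),x,\alpha)\bigr).
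\end{equation}
Indeed, on the right each new $U_r$ is flopped once, and everywhere else the
two flops cancel.

\begin{lemma}
\label{lemma:forall}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item A plain propositional formula is fair-SAT iff it is true when all its
  variables are set to $\false$.
\item For either quantifier $Q$, a closed plain formula $Qx[G]$ is fair-SAT iff
  \[
  Q\,\alpha\in\R\ \ [\,\peval_Q(G,x,\alpha)\text{ is fair-SAT}\,].
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The formula is monotone in the literals $U_r$ and $\neg V_r$.  So in (F1),
$\false$ is the least favorable value of every $U_r$ and the most favorable
value of every $V_r$.

(b) For $\exists$ this is (F2).  For $\forall$, first observe that if a closed
plain formula $K$ is propositional or begins with a quantifier, then
\begin{equation}
\text{exactly one of $K$ and $\flop(K)$ is fair-SAT.}\tag{$*$}
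\end{equation}
For propositional $K$ this follows from (a) and De Morgan's laws, since the
assignment in (a) gives $U_r$ and $\neg V_r$ opposite values.  Otherwise one
of the two formulas begins with $\forall$ and the other is its flop, so $(*)$
is rule (F3).

By (F3) and (F2), $\forall x[G]$ is fair-SAT iff, for every $\alpha$, the
formula $\peval(\flop(G),x,\alpha)$ is not fair-SAT.  By $(*)$
and~\eqref{eq:conjugate}, this says that $\peval_\forall(G,x,\alpha)$ is
fair-SAT for every $\alpha$.
\end{proof}

\section{Correctness of the translation}
\label{section:correctness}
We first find the value of a translated atom at a point, and then check that
fair-SAT gives the atom the same value.

\begin{lemma}
\label{lemma:clear}
When the while loop of translate$(F,A)$ ends:
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item $A$ is defined exactly where no $p\in D$ vanishes, and there it has the
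  same truth value as $A^*$;
\item $A$ is illegal at a partial assignment iff some $p\in D$ is nullified
  there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Line~1 changes neither the domain nor the truth value of the atom.
Consider one round of the loop.  Where $p=0$, the old atom is undefined.
Where $p\neq0$, the round multiplies the numerator and denominator of a
fraction by the non-zero number $p^j$, or multiplies both sides of the atom by
the non-zero number $p^e$, which is positive if $\sigma$ is an order relation.
At such a point the new atom is defined iff the old one is, and has the same
truth value.  The final atom is defined everywhere, and (a) follows.

(b) Let $A$ be $f\ \sigma\ g$.  Let $P$ be the product of the elements of $D$,
and let $P_f,P_g$ be the corresponding products for the atoms $f=0$ and $g=0$.
By (a), $f$ is illegal iff $P_f$ is nullified, likewise for $g$, and $P_fP_g$
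has the same zeros as $P$.  Real polynomials form an integral domain, so a
product is nullified iff one of its factors is.  Hence
\[
A\text{ illegal}\iff P_fP_g\text{ nullified}\iff P\text{ nullified}
\iff\text{some }p\in D\text{ nullified}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{theorem:atom}
Let $H_0=\textup{translate}(F,A)$ and let $\gamma$ be a point.  If $A$ is
defined at $\gamma$, then $H_0$ and $A$ have the same truth value there.
Otherwise, let $i$ be the least index such that $A$ is illegal at
$\gamma_{\leq i}$.  Then $H_0$ is true at $\gamma$ iff $Q_i=\forall$.
\end{theorem}

\begin{proof}
If $A$ is defined at $\gamma$, then no $p\in D$ vanishes there, so all the
$W_i$, and hence all the $G_i$, are false.  Then $H_0$ has the value of $A^*$,
which is that of $A$ by Lemma~\ref{lemma:clear}(a).

Otherwise, by Lemma~\ref{lemma:clear}(b), $i$ is the least index such that
some $p\in D$ is nullified at $\gamma_{\leq i}$.  This $p$ has level at least
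$i$, or it would have been nullified earlier.  So $W_i$ is the first of
$W_0,\ldots,W_k$ to hold at $\gamma$, and therefore $G_i$ is the first guard to
hold.  By the construction of $H_0$, the first true guard decides its value,
which is true if $Q_i=\forall$ and false if $Q_i=\exists$.
\end{proof}

\begin{theorem}[Main theorem]
\label{theorem:main}
Let $F$ be a positive prenex formula and let $H=\textup{translate}(F)$, with
$Q_0$ as in~\eqref{eq:q0}.  For all values $\gamma_0$ of the free variables,
$\pevalp(F,X_0,\gamma_0)$ is fair-SAT iff $H$ is true at $\gamma_0$.  In
particular, a closed $F$ is fair-SAT iff $H$ is true.
\end{theorem}

\begin{proof}
Given a point $\gamma$, evaluate the matrix $M$ at $\gamma$ one variable at a
time, in the order $X_0,\ldots,X_k$, using $\peval_{Q_i}$ for the variables of
$X_i$.  Call the resulting propositional formula $M_\gamma$.  On the free
variables this process is ordinary $\peval$, so Lemma~\ref{lemma:forall}(b),
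applied once for each bound variable, gives
\[
\pevalp(F,X_0,\gamma_0)\text{ is fair-SAT}
\iff Q_1\gamma_1\cdots Q_k\gamma_k\,[\,M_\gamma\text{ is fair-SAT}\,].
\]
The formula $H$ has the same quantifier prefix.  By
Lemma~\ref{lemma:forall}(a), it is therefore enough to show that $M_\gamma$,
with all its variables set to $\false$, has the value that the matrix of $H$
has at $\gamma$.  Both come from $M$ by replacing atoms, so we compare them at
one occurrence of an atom $A$.

If $A$ is defined at $\gamma$, it never becomes illegal, and it ends as its
truth value at $\gamma$.  Otherwise let $i$ be least such that $A$ is illegal
at $\gamma_{\leq i}$.  Then $A$ is replaced by a literal while $X_i$ is being
evaluated.  (If $i=0$ and $X_0$ is empty, this happens at the first variable of
$X_1$, and $Q_1=Q_0$.)  The literal is $\neg V_r$, which is true, if
$Q_i=\forall$.  It is $U_r$, which is false, if $Q_i=\exists$.  In every case,
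Theorem~\ref{theorem:atom} gives the same value for the formula that stands in
place of $A$ in $H$.
\end{proof}

For the second atom of Example~\ref{ex:main}, the comparison looks like this.
\[
\begin{array}{l|l|l|l}
\text{point} & \text{first illegal in} & \text{atom ends as}
  & \text{value of }H_0\\ \hline
a=b=0 & \text{the $\forall$-block} & \neg V_1 & \true\\
(a,b)\neq(0,0),\ ax+b=0 & \text{the $\exists$-block} & U_1 & \false\\
ax+b\neq0 & \text{no block} & \text{its truth value} & x(ax+b)=1
\end{array}
\]

\begin{corollary}
\label{corollary:printed}
Theorem~\ref{theorem:main} also holds for the algorithm as printed in
\cite{Brown}, unless $F$ is closed, begins with $\forall$, and has an atom that
is defined nowhere.
\end{corollary}

\begin{proof}
The two versions differ only for closed $F$ beginning with $\forall$, and only
in how $G_0$ is attached.  For such $F$, the guard $G_0$ says that $D$ contains
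the zero polynomial.  If $A$ is defined somewhere, this is false by
Lemma~\ref{lemma:clear}(a), so in both versions $H_0$ is equivalent to $H_1$.
\end{proof}

\section{Formulas that are not positive prenex}
\label{section:general}
Brown translates a general formula by first pushing its negations inwards and
pulling its quantifiers outwards, steps he justifies in
\cite[Section~4]{Brown}.  The argument above justifies them too.

For general formulas, $\flop(K)$ is the positive form (negation normal form)
of $\neg K$ with the letters $U$ and $V$ exchanged.  Rules (F1)--(F3) stay in
force, and there are three more for formulas that are not propositional.  A
leading negation is moved one step inwards in the usual way.  A conjunction is
fair-SAT iff both parts are.  A disjunction is fair-SAT iff at least one part
is.  We identify a defined atom without variables with its truth value.

\begin{corollary}
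\label{corollary:general}
Let $F$ be built from atoms with $\wedge,\vee,\neg,\exists,\forall$, with its
variables named apart.  Assume that $F$ has a free variable, or that each of
its atoms is defined somewhere.  Let $F'$ be a positive prenex form of $F$
obtained as above.  Then $\pevalp(F,X_0,\gamma_0)$ is fair-SAT iff
$\textup{translate}(F')$ is true at $\gamma_0$.
\end{corollary}

\begin{proof}
For a formula $K$ met in evaluating $F$, let $K^+$ be its positive form, with
each literal in $U_r$ changed to $U_r$ and each literal in $V_r$ changed to
$\neg V_r$.  The map $K\mapsto K^+$ commutes with $\wedge$, $\vee$, the
quantifiers, $\peval$ and $\flop$, and moving a negation inwards leaves $K^+$
unchanged.  The map also preserves the outcome of (F1), because each
propositional variable occurs once and a quantified boolean variable may be
replaced by its negation.  By induction along the rules, $K$ is fair-SAT iff
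$K^+$ is.  So we may assume that $F$ has no negations.

Now allow plain formulas that are not prenex.  By
Lemma~\ref{lemma:forall}(a), the rules for $\wedge$ and $\vee$ hold for
propositional formulas as well.  Hence $(*)$ passes from two formulas to their
conjunction and disjunction, and the proof of Lemma~\ref{lemma:forall}(b)
applies unchanged.  Unfold $F$ by these rules and follow each atom as in the
proof of Theorem~\ref{theorem:main}.  This shows that
$\pevalp(F,X_0,\gamma_0)$ is fair-SAT iff $F$ is true at $\gamma_0$ in the
ordinary sense, with each occurrence of an atom extended to a total predicate
as follows.  List the free variables, and then the variables of the
quantifiers enclosing the occurrence, outermost first.  Where the atom is
undefined, it counts as true iff the first variable after whose assignment it
is illegal is universal.

That variable is free or occurs in the atom.  Indeed, a variable absent from
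the atom cannot turn it from legal to illegal, and an atom that is illegal from
the start is defined nowhere, in which case the list begins with a free
variable.  Pulling quantifiers outwards preserves the types and the order of
those that bind the atom's variables.  So each occurrence denotes the same
total predicate in $F$ and in $F'$, and the two formulas are equivalent by
ordinary logic.  Now apply Theorem~\ref{theorem:main} to $F'$.
\end{proof}

The assumption on $F$ cannot be dropped.  The formula
$\exists x[x=0]\wedge\forall y[\dv(1,y-y)>0]$ is fair-SAT, but its prenex form
with prefix $\exists x\forall y$ is not.

\section{Conclusion}
Fair-SAT is defined by a recursion that dualizes the whole formula at each
universal quantifier.  Lemma~\ref{lemma:forall} shows that, for positive
prenex input, the only lasting effect is on atoms that become illegal at that
quantifier: they count as true instead of false.  Fair-SAT is thus ordinary
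truth, once each atom has been given a value at the points where it is
undefined.  The guards of the translation test, block by block, where the atom
first becomes illegal, and with the choice~\eqref{eq:q0} they supply exactly
that value.

\end{document}
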